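# Pessimistic Rewards for an Unknown Optimizer in RLHF: Tight Trade-offs between Data and Optimization Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2025) proposed to put all pessimism into the reward model, so that a policy can be optimized greedily without regularization. This work determines what that costs when the reward designer does not know the optimizer's policy class. The learner has $N$ Bradley–Terry comparisons from a bounded, realizable reward. It runs a worst-case greedy optimizer $T$ times on rewards of its choice and must output a mixture of the returned policies. It competes with a policy in the optimizer's class whose density ratio to the data is at most $C\ge2$.

For the worst class of $M$ rewards, the minimax regret is, up to universal constants,
$$\min\Big\{1,\ \sqrt\alpha+\frac{\log M}{T\log(e/\alpha)}\Big\},\qquad\text{whenever }\ \alpha:=\frac{C\log M}{N}\in[M^{-1/8},1].$$
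A single pessimistic reward can therefore need exponentially more data than pessimism with a known policy class. Repeated runs remove this gap without new labels. For $d$-dimensional linear rewards and $N\ge Cd^2$, the minimax regret is of order $\sqrt{(Cd/N)(1+d/T)}$. Finally, with one prompt, a fixed comparison response and a known data distribution, one dimension characterizes the required number of runs for every finite reward class. This holds up to polynomial factors in accuracy and coverage, and a factor $\log M$ in the data.

## 1 Introduction

Reinforcement learning from human feedback (RLHF) learns a reward model from preferences and then optimizes a policy on it. The optimizer can exploit the errors of the reward model, which is known as reward hacking (Gao et al., 2023). The usual defense regularizes the policy toward a reference model.

Xu et al. (2025) suggested repairing the reward instead. Their method, PET, fine-tunes the reward against rejection sampling. The result is then given to a different and much stronger optimizer, unregularized PPO. If this works in general, a reward model can be made safe once and then be optimized by anyone.

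**Challenges in transferring pessimism:** The theorem of Xu et al. concerns only the rejection sampling policy. The transfer to PPO is supported by experiments. General guarantees in offline RLHF either search a known policy class pessimistically (Zhan et al., 2023) or put a regularizer inside the optimizer (Liu et al., 2024; Huang et al., 2024). Neither approach applies when the designer controls only the reward. The designer can, however, run the optimizer, inspect the result, patch the reward and run it again. Each run is a full RL training job. This leads to the question:

***Can a pessimistic reward protect against a greedy optimizer that it was not trained against? If it cannot, how many runs of that optimizer are needed?***

**Trading data for runs:** We show that one reward is not enough in the worst case, and we find the exchange rate between data and runs. Throughout, rewards are bounded and realizable, the comparator has density ratio at most $C$, and the output is a mixture of the optimizer's policies. Our contributions are as follows.

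1. **General rewards.** We determine the minimax regret for the worst class of $M$ rewards, for all $T$, all $C\ge2$ and $M^{-1/8}\le\alpha\le1$ (Theorem 3.1). With one run, the regret stays constant up to $N=CM^{1/8}\log M$. With a known policy class, $O(C\log M/\varepsilon^2)$ samples give regret $\varepsilon$. The lower bound allows arbitrary reward functions, and the optimizer is exact over a convex class that contains every covered policy. An exponential gap already appears for one clipped neuron (Theorem 3.3).
2. **Linear rewards.** For $C\ge2$ and $N\ge Cd^2$, not knowing the optimizer multiplies the squared minimax regret by $\Theta(1+d/T)$ (Theorem 3.4). The extra factor $d$ paid by pointwise confidence bonuses is thus unavoidable for any single reward.
3. **Every finite class.** We introduce the blind-spot dimension. With one prompt, a fixed comparison response and a known data distribution, it bounds the required number of runs from both sides (Theorem 3.6).

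## 2 Preliminaries

### 2.1 Offline RLHF

Prompts follow a known distribution $\rho$. For a policy $\pi$ and a bounded function $g$, let $V_g(\pi)=\mathbb E_{x\sim\rho,a\sim\pi(\cdot|x)}\,g(x,a)$. The true reward $r^*$ belongs to a known class $\mathcal R$ of functions with values in $[-1,1]$.

The dataset $\mathcal D$ consists of $N$ independent comparisons. In each one, $x\sim\rho$, a response $a$ is drawn from a behavior policy $\mu$, and a response $a'$ is drawn independently from a known reference policy $\pi_{\rm ref}$. The response $a$ is preferred with probability $\sigma(r^*(x,a)-r^*(x,a'))$, where $\sigma(u)=1/(1+e^{-u})$. The usual case $\mu=\pi_{\rm ref}$ is included.

A policy is **$C$-covered** if $\pi(\cdot|x)\le C\mu(\cdot|x)$ for all $x$. We write $\|f\|_\pi^2=V_{f^2}(\pi)$. The symbols $\gtrsim$ and $\asymp$ hide universal constants. All maps are assumed measurable.

### 2.2 Reward Modeling

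Let $\mathcal L_{\mathcal D}(r)$ be the negative log-likelihood of the labels. Let $\bar r(x,a)=r(x,a)-\mathbb E_{a'\sim\pi_{\rm ref}(\cdot|x)}r(x,a')$. This centering does not change differences between policy values. The following fact is standard and is proved in Appendix A.1.

**Proposition 2.1.** Let $|\mathcal R|\le M$, $\iota\ge\log M$ and $\mathcal V=\{r\in\mathcal R:\mathcal L_{\mathcal D}(r)\le\min_{\mathcal R}\mathcal L_{\mathcal D}+2\iota\}$. With probability at least $1-2e^{-\iota}$, we have $r^*\in\mathcal V$, and $\|\bar r-\bar r^*\|_\mu^2\le600\iota/N$ for all $r\in\mathcal V$.

### 2.3 Policy Optimization

A **greedy optimizer** for a policy class $\Pi$ is a map $\mathsf O$ with $\mathsf O(g)\in\arg\max_{\pi\in\Pi}V_g(\pi)$ for every bounded $g$. The class and the tie-breaking rule are fixed before the data are drawn. Both are unknown to the learner.

A **$T$-run learner** sees $\mathcal D$ and may randomize. For $t=1,\dots,T$, it submits any bounded reward $g_t$, not necessarily in $\mathcal R$, and observes the whole policy $\pi_t=\mathsf O(g_t)$. It then outputs a mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$ with weights of its choice. Its own computation is unlimited. PET followed by an ideal unregularized optimizer is a one-run learner.

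The minimax regret is
$$\mathfrak M(\mathcal R)=\inf_{\text{learner}}\ \sup\ \mathbb E\big[V_{r^*}(\pi^*)-V_{r^*}(\hat\pi)\big].$$
The supremum is over $\rho,\mu,\pi_{\rm ref}$, the reward $r^*\in\mathcal R$, the pair $(\Pi,\mathsf O)$, and $C$-covered comparators $\pi^*\in\Pi$. The learner knows $N$, $T$ and $C$.

## 3 Pessimistic Rewards for an Unknown Optimizer

**Patching the reward without labels:** The minimum of all plausible rewards is safe, but it can be low on nearly every good response. Algorithm 1 uses a soft minimum instead. After each run, it shifts weight toward the plausible rewards under which the returned policy is poor.

> **Algorithm 1: Soft-minimum reward patching**
>
> 1. Form $\mathcal V$ with $\iota=\log M$. Set $\lambda=\frac1{10}\log(e/\alpha)$.
> 2. For $t=1,\dots,T$:
>    - Set $p_t(r)\propto\exp\big(-\lambda\sum_{s<t}V_{\bar r}(\pi_s)\big)$ for $r\in\mathcal V$.
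>    - Submit $g_t(x,a)=-\frac1\lambda\log\sum_{r\in\mathcal V}p_t(r)e^{-\lambda\bar r(x,a)}$ and receive $\pi_t$.
> 3. Return $\hat\pi=\sum_{t=1}^T\frac{2(T+1-t)}{T(T+1)}\pi_t$.

**Theoretical guarantees:** Our main result is that no learner improves on this procedure by more than a constant factor in the worst case. All proofs are in the appendix.

**Theorem 3.1.** Let $M\ge2$, $C\ge2$, $T\ge1$ and $\alpha=C\log M/N\in[M^{-1/8},1]$. Then
$$\sup_{|\mathcal R|\le M}\mathfrak M(\mathcal R)\ \asymp\ \min\Big\{1,\ \sqrt\alpha+\frac{\log M}{T\log(e/\alpha)}\Big\}.$$
Algorithm 1 attains the upper bound without knowing $\mu$. The lower bound holds even if $\mu=\pi_{\rm ref}$ and $\Pi$ is convex and contains every $C$-covered policy.

**Remark 3.2.** The first term is the usual statistical error. The second is the cost of controlling only the reward, and more data reduce it only logarithmically. Take $N$ to be a large constant times $C\log M/\varepsilon^2$, with $\varepsilon$ small and $\alpha$ in the stated range. Then regret $\varepsilon$ takes
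$$T=\Theta\Big(\frac{\log M}{\varepsilon\log(1/\varepsilon)}\Big)$$
runs. The hard class $\Pi$ contains every best-of-$n$ policy on $\pi_{\rm ref}$ with $n\le C$. The optimizer is therefore at least as strong as these rejection sampling adversaries.

The obstruction does not need a complicated reward class.

**Theorem 3.3.** Let the responses be $\mathbb R^d\cup\{a_0\}$. Let $\mathcal R$ consist of the neurons $r(z)=\mathrm{clip}_{[-1,1]}(b-\langle w,z\rangle)$ with $\|w\|_2=1$, $b\in\mathbb R$ and $r(a_0)=0$. If $C\ge2$ and $d\ge60\log(100NT)$, then
$$\mathfrak M(\mathcal R)\gtrsim\min\Big\{1,\frac{d}{T\log(100NT)}\Big\}.$$
In particular, one run needs $e^{\Omega(d)}$ comparisons to reach a small constant regret.

For a linear head on fixed features, the cost is polynomial.

**Theorem 3.4.** For a feature map $\phi$ into the unit ball of $\mathbb R^d$, let $\mathcal R_\phi=\{\langle\theta,\phi\rangle:\|\theta\|_2\le1\}$. If $C\ge2$ and $N\ge Cd^2$, then for all $T\ge1$,
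$$\sup_\phi\mathfrak M(\mathcal R_\phi)\asymp\sqrt{\frac{Cd}{N}\Big(1+\frac dT\Big)}.$$

**A characterization for every finite class:** Consider one prompt, finitely many responses and $|\mathcal R|=M\ge2$. Suppose that $\pi_{\rm ref}$ always plays a response $a_0$ with $r(a_0)=0$ for all $r\in\mathcal R$, and that the learner knows $\mu$. Write $\mathfrak M_0(\mathcal R)$ for the minimax regret in this setting.

**Definition 3.5.** Let $0<\gamma\le1$ and $0<\eta\le\gamma/16$. The **blind-spot dimension** $\mathsf b(\gamma,\eta)$ is the largest integer $\ell\ge0$ for which there are $r_0\in\mathcal R$ and a distribution $\nu$ on responses such that:

- $r_0$ varies by at most $\gamma/4$ on the support of $\nu$;
- with probability at least $e^{-\ell/100}$ over independent $z_1,\dots,z_\ell\sim\nu$, some $r\in\mathcal R$ has $\|r-r_0\|_\nu\le\eta$ and $r(z_i)\le r_0(z_i)-\gamma$ for all $i$.

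The dimension counts the typical responses that can all be bad under one nearly invisible change of the reward. It is finite, because the probability above is at most $M(\eta/\gamma)^{2\ell}$.

**Theorem 3.6.** There is a universal constant $K$ such that the following hold for every such class, every $C\ge1$, and all $\gamma,\eta$ as in Definition 3.5.

(a) If $T\le\mathsf b(\gamma,\eta)/20$ and $N\le\eta^{-2}$, then $\mathfrak M_0(\mathcal R)\ge\gamma/16$.

(b) If $T\ge K(\mathsf b(\gamma,\eta)+1)\gamma^{-2}\log(2C/\gamma)$ and $N\ge(2C/\gamma)^K\eta^{-2}\log M$, then $\mathfrak M_0(\mathcal R)\le12\gamma$.

**Remark 3.7 (what regularization buys).** Return to Theorem 3.1, with finite spaces and a closed convex $\Pi$. Suppose the optimizer instead maximizes $V_g(\pi)-\tau\,\mathrm{KL}(\pi\|\pi_{\rm ref})$ for a known $\tau>0$, and that $\mathrm{KL}(\pi^*\|\pi_{\rm ref})\le D$ for a known $D>0$. The mirror-ascent argument of Xie et al. (2021) then gives regret $O(\sqrt\alpha+\sqrt{D/T})$; see Appendix A.7. The instance that forces the second term in Theorem 3.1 has $D=\log C$. So it is the removal of regularization that makes the number of runs grow with the reward class.

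## 4 Hard Instances

The lower bounds on runs all use one optimizer. It holds a hidden list of responses and can move half of its probability onto any one of them, as in a partial mode collapse.

### 4.1 The Optimizer

There is one prompt. Let $\nu$ be a distribution on a set $\mathcal Z$ of responses, and let
$$\mu=\tfrac1C\nu+(1-\tfrac1C)\delta_{a_0}.$$
The comparator is $\nu$. Fix a list $c=(c_1,\dots,c_m)\in\mathcal Z^m$. If $C>1$, take $a_0\notin\mathcal Z$ and add $c_0=a_0$ to the list. Define
$$\Pi_c=\mathrm{conv}\Big(\{\pi:\pi\le C\mu\}\ \cup\ \{\tfrac12\delta_{c_j}+\tfrac12\beta:\ c_j\text{ in the list},\ \beta\le2C\mu\}\Big),$$
where $\pi$ and $\beta$ are probability measures.

Given $g$, let $j(g)$ be the least index maximizing $g(c_j)$, and put $u(g)=g(c_{j(g)})$. Let $\beta_g$ be $\mu$ conditioned on its top $1/(2C)$ fraction under $g$, with ties split proportionally. It maximizes $V_g$ over $\beta\le2C\mu$ and does not depend on $c$. Put
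$$\mathsf H(g)=\tfrac12\delta_{c_{j(g)}}+\tfrac12\beta_g.$$
We say that $g$ **escapes** if $\nu(g>u(g))>1/2$.

**Lemma 4.1.** If $g$ does not escape, then $\mathsf H(g)$ maximizes $V_g$ over $\Pi_c$.

The optimizer returns $\mathsf H(g)$ when $g$ does not escape. Otherwise it returns the better of $\mathsf H(g)$ and the top $1/C$ fraction of $\mu$. It is an exact greedy optimizer, and it is determined by $c$.

### 4.2 The Learner Cannot Escape

To escape, the learner must name a set of $\nu$-mass at least one half that avoids the whole list. Each earlier run reveals only one entry.

**Lemma 4.2.** Let $m\ge T$, and fix the data and the learner's random seed. There is a fixed family of at most $(2em/T)^T$ pairs $(t,I)$, with $I\subseteq[m]$ and $|I|<t\le T$, and there are sets $G_{t,I}\subseteq\mathcal Z$ such that:

- $G_{t,I}$ depends on $c$ only through $(c_i)_{i\in I}$, and $\nu(G_{t,I})\ge1/2$;
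- if some submitted reward escapes, then for some $(t,I)$ no $c_j$ with $j\in[m]\setminus I$ lies in $G_{t,I}$.

In particular, if $c\sim\nu^m$ and $m\ge20T$, an escape has probability at most $e^{-m/3}$.

It remains to choose a true reward that is low on entries of the list without the data revealing too much about them. The appendix does this for each class.

## 5 Related Work

### 5.1 Pessimism in offline RLHF

Policy-level pessimism gives single-policy coverage guarantees for linear rewards (Zhu et al., 2023) and general rewards (Zhan et al., 2023). Regularized objectives give related guarantees (Liu et al., 2024; Huang et al., 2024). The statistical terms in Theorems 3.1 and 3.4 are of this known type; see also Rashidinejad et al. (2021). Our contribution is the dependence on $T$.

### 5.2 Pessimism inside the reward

Pointwise penalties are used by Jin et al. (2021), by Barla et al. (2026) with guarantees in the tabular case, and by Yu et al. (2026) for best-of-$n$ sampling. Xie et al. (2021) improve the dimension dependence of bonus-based analyses, and Li et al. (2022) separate particular pessimistic rules. Theorem 3.4 applies to every way of constructing the reward.

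Wang et al. (2023) obtain pessimism through a penalty that is linear in the policy, using known propensities. For a stochastic comparator, that penalty can grow with the number of actions.

Skalse et al. (2022) and Fluri et al. (2025) study when a given proxy reward is unsafe. Our lower bounds instead cover all learners. Hanneke et al. (2026) characterize the learnability of inference-time alignment with binary rewards, where the learner controls the selection rule. The case $\ell=1$ of Definition 3.5 is related to one-sided learning (Natarajan, 1987) and the star number (Hanneke and Yang, 2015).

### 5.3 Learning with optimization oracles

Solving a max-min problem over rewards by repeated planning goes back to Abbeel and Ng (2004) and Syed and Schapire (2007). The latter's method uses $O(\log M/\varepsilon^2)$ calls. Algorithm 1 replaces its average reward by a soft minimum, as in the aggregating algorithm of Vovk (1990).

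Iteration lower bounds for such methods often show that every good solution mixes many oracle answers (Klein and Young, 1999). In our instances the comparator is itself in $\Pi$, and the difficulty is that no reward the learner can find elicits it.

Several proof ideas are borrowed. Lemma 4.2 is a sample compression argument (Littlestone and Warmuth, 1986). Lemma A.2 is in the spirit of Chakrabarti and Regev (2012). Lemma A.3 uses correlation rounding (Raghavendra and Tan, 2012). The potential in Theorem 3.6(b) adapts the random hints of Haghtalab et al. (2022).

## 6 Conclusions and Limitations

In the worst case, a pessimistic reward does not transfer to an unknown greedy optimizer at the usual sample size. Running the optimizer repairs this without new labels. We determined the trade-off up to constants for general finite classes and for linear classes, in the stated ranges.

The lower bounds are worst-case over the true reward and the optimizer together, including its tie-breaking rule. They do not predict that PPO fails on a particular dataset, and they do not contradict the experiments of Xu et al. They also require the final policy to come from the optimizer, since a learner that can build and deploy any policy has no need for one. Algorithm 1 enumerates the reward class. Theorem 3.6 has polynomial slack and holds only in its restricted setting.

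## A Detailed Theoretical Analysis

On $[-2,2]$ we have $1/10\le\sigma'=\sigma(1-\sigma)\le1/4$. Hence two Bernoulli labels with logits $u,v\in[-2,2]$ satisfy
$$\mathrm{TV}\ge|u-v|/10,\qquad\chi^2\le(u-v)^2,\qquad\mathrm{KL}\le(u-v)^2/8.\tag{1}$$
We also use the following form of the Cauchy–Schwarz inequality:
$$P(F)^2\le P_0(F)\,\mathbb E_{P_0}(dP/dP_0)^2.\tag{2}$$
Let $R_t=\sum_{s\le t}(V_{r^*}(\pi^*)-V_{r^*}(\pi_s))$. The mixture in step 3 of Algorithm 1 has regret
$$\frac2{T(T+1)}\sum_{t\le T}R_t.\tag{3}$$
Each lower bound averages over a distribution of instances, which suffices to bound the supremum.

### A.1 Proof for Proposition 2.1

Let $X_r=\mathcal L_{\mathcal D}(r^*)-\mathcal L_{\mathcal D}(r)$. Let $1-h_r$ be the expected Bhattacharyya coefficient between the label laws of $r$ and $r^*$ on one comparison. Then $\mathbb Ee^{X_r}=1$ and $\mathbb Ee^{X_r/2}\le e^{-Nh_r}$.

By Markov's inequality and a union bound, with probability at least $1-2Me^{-2\iota}$, every $r$ satisfies
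$$X_r\le2\iota,\qquad Nh_r\le2\iota-X_r/2.$$
The first inequality gives $r^*\in\mathcal V$. The second gives $h_r\le3\iota/N$ on $\mathcal V$.

One minus the Bhattacharyya coefficient is at least $\mathrm{TV}^2/2$. By (1), the mean squared logit error is thus at most $600\iota/N$. Jensen's inequality over $a'$ finishes the proof. ∎

### A.2 Proofs for Lemmas 4.1 and 4.2

*Lemma 4.1.* Write $u=u(g)$. The policy $\mathsf H(g)$ is optimal among the policies $\frac12\delta_{c_j}+\frac12\beta$.

Now let $\pi\le C\mu$. If $C>1$ then $g(a_0)\le u$. So in all cases $\pi(g>u)\le\nu(g>u)\le1/2$. Put $\beta'=\pi(\cdot\mid g\le u)$ and $\beta=2\pi-\beta'$. Then $\beta$ is a probability measure with $\beta\le2C\mu$, and
$$V_g(\pi)=\tfrac12V_g(\beta')+\tfrac12V_g(\beta)\le\tfrac12u+\tfrac12V_g(\beta_g).$$
Linearity extends the inequality to the convex hull. ∎

*Lemma 4.2.* For a pair $(t,I)$, simulate the learner. Answer its first $t-1$ queries by the rule $\mathsf H$, using only the entries indexed by $I$, together with $c_0$ if present. If this sublist is empty, keep only the pair with $t=1$. Let $g$ be the next query, and let $G_{t,I}$ be the set where $g$ is at least its smallest $\nu$-median. The number of pairs is at most $T\sum_{k\le T}\binom mk\le(2em/T)^T$.

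Suppose the real interaction first escapes at run $t$. Let $I$ be the set of nonzero indices returned earlier. Deleting entries that were never returned does not change a least maximizing index. By induction, the simulation therefore reproduces the real query $g_t$. Since $\nu(g_t>u(g_t))>1/2$, the median exceeds $u(g_t)$. So no entry of the list lies in $G_{t,I}$.

If $c\sim\nu^m$, a fixed pair has this property with probability at most $2^{-(m-T)}$. For $m\ge20T$, the union bound gives
$$(4em/T)^T2^{-m}\le(80e)^{m/20}2^{-m}\le e^{-m/3}.\qquad∎$$

### A.3 Proof for Theorem 3.1

**Upper bound.** Work on the event of Proposition 2.1. The soft minimum is concave, so
$$V_{g_s}(\pi_s)\le-\frac1\lambda\log\sum_rp_s(r)e^{-\lambda V_{\bar r}(\pi_s)}.$$
The right side telescopes when summed over $s$. Since $p_1(r^*)\ge1/M$,
$$\sum_{s\le t}V_{g_s}(\pi_s)\le\sum_{s\le t}V_{\bar r^*}(\pi_s)+\frac{\log M}\lambda.\tag{4}$$

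For $r\in\mathcal V$, the function $f_r=\bar r^*-\bar r$ satisfies $|f_r|\le4$ and $\|f_r\|_{\pi^*}^2\le600\alpha$. The inequality $\log y\le y-1$ and Taylor's theorem give, pointwise,
$$\bar r^*-g_s=\frac1\lambda\log\mathbb E_{r\sim p_s}e^{\lambda f_r}\le\mathbb E_{r\sim p_s}\big[f_r+e^{5\lambda}f_r^2\big].$$
Since $e^{5\lambda}=\sqrt{e/\alpha}$, we obtain $V_{\bar r^*}(\pi^*)-V_{g_s}(\pi^*)\le1015\sqrt\alpha$.

Greediness gives $V_{g_s}(\pi^*)\le V_{g_s}(\pi_s)$. With (4), this yields $R_t\le1015\sqrt\alpha\,t+(\log M)/\lambda$. By (3), the regret is at most
$$1015\sqrt\alpha+\frac{20\log M}{T\log(e/\alpha)}.$$
Regret never exceeds $2$, so the failure event adds at most $4/M\le4\alpha$.

**The statistical term.** This is a standard Assouad argument. Take $k$ equally likely prompts and responses $\{+,-,a_0\}$. Let $\mu=\pi_{\rm ref}$ give probability $1/C$ to each of $+$ and $-$. For a uniform $s\in\{\pm1\}^k$, set
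$$r_s(x,\pm)=\pm\Delta s_x,\qquad r_s(x,a_0)=0,\qquad\Delta^2=\frac{kC}{16N}.$$
Let $\Pi$ contain all policies, with an optimizer that does not depend on $s$. The comparator plays $s_x$ and is $C$-covered.

Flipping $s_x$ affects a comparison with probability at most $4/(kC)$ and changes its logit by at most $4\Delta$. By (1), the two data laws have KL divergence at most $1/2$, and so total variation at most $1/2$. The regret at $x$ is $\Delta[1-s_x(\hat\pi(+|x)-\hat\pi(-|x))]$. The expected regret is therefore at least
$$\Delta/2=\tfrac18\sqrt{kC/N}.\tag{5}$$
With $k=\lfloor\log_2M\rfloor$, we have $\Delta\le1$, and (5) is at least $\sqrt\alpha/12$.

**The cost of few runs.** We hide $L$ bad responses among the $m$ entries of the list.

**Lemma A.1.** Use Section 4 with $C\ge2$, $\pi_{\rm ref}=\mu$, $m=20T$ and $1\le L\le m$. Let $P_0$ be a law of $(\mathcal D,c)$ under which $c\sim\nu^m$ is independent of $\mathcal D$. Suppose that for each $L$-subset $B\subseteq[m]$ there is a distribution of $(r^*,c)$ such that:

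- $r^*(a_0)=0$ and $V_{r^*}(\nu)\ge1-2p$;
- $r^*(c_j)=-1$ for all $j\in B$, except with probability $\tau'$;
- the resulting law of $(\mathcal D,c)$ is within total variation $\tau$ of $P_0$.

Then $\mathfrak M(\mathcal R)\ge L/(3m)-2p-\tau-\tau'$.

*Proof.* If no query escapes, let $q_j$ be the total output weight on runs that returned index $j$. Otherwise let all $q_j=0$. These weights are functions of $(\mathcal D,c)$ and the seed.

A policy $\mathsf H(g)$ has true value at most $1/2$ if its index is $0$. Outside the exceptional event, it has value at most $0$ if its index is in $B$. Every policy has value at most $1$. So the expected regret is at least
$$\mathbb E\Big[q_0/2+\sum_{j\in B}q_j\Big]-2p-\tau'.$$
The bracket lies in $[0,1]$, so changing the law to $P_0$ costs at most $\tau$. Averaging over $B$ and using Lemma 4.2 gives
$$\mathbb E_{P_0}\Big[\frac{q_0}2+\frac Lm\sum_{j\ge1}q_j\Big]\ge\frac L{2m}(1-e^{-m/3})\ge\frac L{3m}.\qquad∎$$

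If $\log M<36$, then $\alpha$ is bounded below by a constant and (5) proves the theorem. Assume $\log M\ge36$. Set
$$p=\alpha/80,\qquad\mathcal Z=\{0,1\}^M,\qquad\nu=\mathrm{Ber}(p)^{\otimes M},\qquad r_i(z)=1-2z_i,\qquad r_i(a_0)=0.$$
A response thus has $M$ possible flaws, and only one of them matters. Let
$$L=\min\Big\{m,\Big\lfloor\frac{\log M}{4\log(1/p)}\Big\rfloor\Big\}.$$
The assumptions $\alpha\ge M^{-1/8}$ and $\log M\ge36$ give $L\ge1$.

Given $B$, draw $i$ uniformly and set $r^*=r_i$. Draw $c$ from $\nu^m$ conditioned on $c_{j,i}=1$ for all $j\in B$.

To define $P_0$, call the *pattern* of a comparison the information of which of its two responses equal $a_0$. Let $y_i$ be the probability under $r_i$ that the first response wins, and let $\bar y=\mathbb E[y_i\mid\text{pattern}]$. This does not depend on $i$, and $\bar y(1-\bar y)\ge1/10$. Under $P_0$, responses follow $\mu$, labels follow $\mathrm{Ber}(\bar y)$, and $c\sim\nu^m$ independently.

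Let $\Lambda_i$ be the density with respect to $P_0$ of the law of $(\mathcal D,c)$ given $i$. In $\mathbb E_{P_0}\Lambda_i\Lambda_k$, each comparison contributes the factor
$$1+\mathbb E\,\frac{(y_i-\bar y)(y_k-\bar y)}{\bar y(1-\bar y)}.$$

For $i\ne k$, this factor is $1$, because distinct coordinates are independent given the pattern. The list also contributes $1$. So the $\Lambda_i$ are uncorrelated.

For $i=k$, note that $y_i$ is a fixed function of the pattern unless one of the two responses has flaw $i$. This event has probability at most $2p/C$, so the factor is at most $1+20p/C$. The list contributes $p^{-L}$. Hence
$$\mathrm{Var}_{P_0}\Big(\frac1M\sum_i\Lambda_i\Big)\le\frac{p^{-L}e^{20Np/C}}M\le M^{-1/2}.$$

Lemma A.1 now applies with $\tau=M^{-1/4}\le\alpha$ and $\tau'=0$. It gives regret at least $L/(3m)-2\alpha$. By (5), the supremum over classes is also at least $\alpha/12$. Therefore
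$$25\sup_{\mathcal R}\mathfrak M(\mathcal R)\ge\frac L{3m}\gtrsim\min\Big\{1,\frac{\log M}{T\log(e/\alpha)}\Big\}.$$
Together with (5), this proves the lower bound. ∎

### A.4 Proof for Theorem 3.3

Let $\nu=\mathcal N(0,I_d)$ and $m=20T$. Set
$$s=2\sqrt{\log(100NT)},\qquad p=e^{-s^2/2}=(100NT)^{-2},\qquad L=\min\{m,\lfloor d/(15s^2)\rfloor\}\ge1.$$
Draw $c\sim\nu^m$. Given $B$, let $S=\sum_{j\in B}c_j$. The true neuron has $w=\mathrm{sign}(S)/\sqrt d$ and $b=s+1$.

This neuron equals $1$ on $\mathbb R^d$ outside a set of $\nu$-measure at most $p$. So $V_{r^*}(\nu)\ge1-2p$. Let $P_0$ generate the data from the reward that is $1$ on $\mathbb R^d$ and $0$ at $a_0$. Coupling the two datasets gives $\tau\le2Np$.

For $j\in B$,
$$\langle w,c_j\rangle=\frac{\|S\|_1}{L\sqrt d}+\langle w,c_j-S/L\rangle.$$
The first term has mean $\sqrt{2d/(\pi L)}\ge3s\ge2s+2$. It is an $L^{-1/2}$-Lipschitz function of the standard Gaussian vector $S/\sqrt L$. Given $S$, the second term is $\mathcal N(0,1-1/L)$. By Gaussian concentration, the sum is sub-Gaussian with variance proxy $1$. Thus $\langle w,c_j\rangle\ge s+2$, and so $r^*(c_j)=-1$, except with probability $p$. This gives $\tau'\le20Tp$.

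The total loss in Lemma A.1 is at most $24NTp\le L/(12m)$. The regret is therefore at least $L/(4m)$. ∎

### A.5 Proof for Theorem 3.4

**Upper bound.** Let $X_i$ be the feature difference in comparison $i$, so that $\|X_i\|_2\le2$. Put $A=4I+\sum_iX_iX_i^\top$ and $\psi(x,a)=\phi(x,a)-\mathbb E_{a'\sim\pi_{\rm ref}(\cdot|x)}\phi(x,a')$. In this part, $\|v\|^2$ means $v^\top A^{-1}v$. Let $\hat\theta$ be the maximum likelihood estimate over the unit ball.

Let $\psi_t=\mathbb E_{\pi_t}\psi$ and $S_t=\sum_{s\le t}\psi_s$. Submit
$$g_t=\langle\hat\theta,\psi\rangle-\tfrac\lambda2\|S_{t-1}+\psi\|^2,$$
and return the mixture in step 3 of Algorithm 1. Define
$$U^2=(\hat\theta-\theta^*)^\top A(\hat\theta-\theta^*),\qquad v=\mathbb E_{\pi^*}\psi,\qquad Q=\mathbb E_{\pi^*}\|\psi\|^2.$$

Greediness and Jensen's inequality give
$$\langle\hat\theta,v-\psi_t\rangle\le\tfrac\lambda2\big(\|S_{t-1}\|^2-\|S_t\|^2\big)+\lambda\|v\|\,\|S_{t-1}\|+\tfrac\lambda2Q.$$
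Summing, and replacing $\hat\theta$ by $\theta^*$,
$$R_t\le U\big(t\|v\|+\|S_t\|\big)-\tfrac\lambda2\|S_t\|^2+\lambda\|v\|\sum_{s<t}\|S_s\|+\tfrac\lambda2tQ.$$
Now sum over $t\le T$ and put $\zeta=\lambda T$. The terms involving a given $\|S_t\|$ total at most
$$(U+\zeta\|v\|)\|S_t\|-\tfrac\lambda2\|S_t\|^2\le\frac{(U+\zeta\|v\|)^2}{2\lambda}.$$
By (3), the regret is at most
$$\frac{(U+\zeta\|v\|)^2}\zeta+U\|v\|+\frac{\zeta Q}{2T}\le\frac{5U^2}{2\zeta}+\frac{5\zeta\|v\|^2}2+\frac{\zeta Q}{2T}.\tag{6}$$
It remains to bound three expectations.

- *The term $U$.* The Hessian of the loss is at least $(A-4I)/10$. Let $\nabla$ be the gradient at $\theta^*$. Optimality of $\hat\theta$ gives $U^2\le20\|\nabla\|U+16$, so $U^2\le400\|\nabla\|^2+32$. Given the $X_i$, the label noises are independent and centered, with variance at most $1/4$. Hence $\mathbb E\|\nabla\|^2\le d/4$ and $\mathbb EU^2\le132d$.
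- *The term $v$.* Let $\omega_i$ be the ratio $d\pi^*/d\mu$ at the first response of comparison $i$, so that $\mathbb E\omega_i^2\le C$. The vector $\hat v=N^{-1}\sum_i\omega_iX_i$ has mean $v$ and satisfies $\|\hat v\|^2\le N^{-2}\sum_i\omega_i^2$. Also $\mathbb E\|v-\hat v\|^2\le\frac14\mathbb E\|v-\hat v\|_2^2\le C/N$. Hence $\mathbb E\|v\|^2\le4C/N$.
- *The term $Q$.* Let $X_0$ be a fresh copy of $X_1$. Coverage and Jensen's inequality give $\mathbb EQ\le C\,\mathbb E\|X_0\|^2$. Since $A+X_0X_0^\top\preceq2A$, exchangeability gives $\mathbb E\|X_0\|^2\le2d/(N+1)$.

The expectation of (6) is thus at most $330d/\zeta+\zeta(C/N)(10+d/T)$. Take $\zeta^2=Nd/(C(1+d/T))$.

**Lower bound.** The instance behind (5) with $k=d$ is linear, with $\phi(x,\pm)=\pm e_x$ and $\phi(x,a_0)=0$. Its parameter has norm $\Delta\sqrt d\le1$, because $N\ge Cd^2$. Put $n=d-1$. This instance settles the case $T>n/4800$.

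Assume now that $T\le n/4800$. Set
$$s^2=\frac n{300T}\ge16,\qquad J=\lceil e^{4s^2}\rceil,\qquad m=TJ^2,\qquad\kappa^2=\frac{Cn^2}{32N}\le1.$$
Let $\nu=\mathcal N(0,I_n)$. For a unit vector $w$, let
$$K_w=\{z:\langle w,z\rangle\ge s,\ \|z\|_2\le2\sqrt n\}.$$
Require $\langle w,z\rangle\in[s,s+1]$, and require the orthogonal part to have squared norm at most $2n$. This shows that $\nu(K_w)\ge\frac1{2\sqrt{2\pi}}e^{-(s+1)^2/2}\ge e^{-s^2}$.

**Lemma A.2.** If $\nu(G)\ge1/2$, then the set $A_G=\{w:\nu(G\cap K_w)<1/(4J)\}$ has uniform measure at most $Je^{-n/8}$ on the sphere.

*Proof.* Suppose not. A spherical cap $\{w:\langle w,w'\rangle>1/2\}$ has measure at most $e^{-n/8}$. So we can greedily choose $w_1,\dots,w_J\in A_G$ with pairwise inner products at most $1/2$.

Let $\xi_0,\dots,\xi_J$ be independent standard Gaussians. Slepian's inequality states that, at equal variances, increasing the covariances of a centered Gaussian vector makes its maximum stochastically smaller. Compare with the variables $(\xi_0+\xi_j)/\sqrt2$. Since $\sqrt2s+2\le2s$ and $\Pr(\xi_1\ge2s)\ge e^{-3s^2}$,
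$$\nu\big(\max_j\langle w_j,z\rangle<s\big)\le\Pr(\xi_0<-2)+(1-e^{-3s^2})^J<0.03.$$
Also $\nu(\|z\|_2>2\sqrt n)\le e^{-n/2}$. The sets $K_{w_j}$ therefore cover more than $3/4$ of $\nu$. It follows that $\nu(G)<1/4+J/(4J)=1/2$, a contradiction. ∎

Use Section 4 with $\pi_{\rm ref}=\mu$, $\phi(z)=(1,z/\|z\|_2)/\sqrt2$ and $\phi(a_0)=0$. Draw $w$ uniformly and let $\theta^*=(1,-\kappa w)/\sqrt2$. Then
$$r^*(z)=\tfrac12-\tfrac\kappa2\langle w,z\rangle/\|z\|_2\in[0,1].$$
Given $w$, draw $c_1,\dots,c_m$ independently from $\nu(\cdot\mid K_w)$.

*Regret without an escape.* We have $V_{r^*}(\nu)=1/2$. Every entry of the list, including $a_0$, has reward at most $\frac12-\frac{\kappa s}{4\sqrt n}$. Every $\beta\le2C\mu$ has
$$V_{r^*}(\beta)\le\tfrac12+2\,\mathbb E_\nu(r^*-\tfrac12)_+\le\tfrac12+\frac\kappa{2\sqrt n}.$$
Since $s\ge4$, each policy $\frac12\delta_{c_j}+\frac12\beta$ has regret at least $\kappa s/(16\sqrt n)$. Every $\pi\le C\mu$ has nonnegative regret, because $\pi\le\nu$ on $\mathcal Z$, $r^*\ge0$ and $r^*(a_0)=0$. So the regret is never negative.

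*Probability of an escape.* Fix a pair $(t,I)$ from Lemma 4.2, and let $F$ be the event $w\in A_{G_{t,I}}$. Define a law $P_0$ under which $w$, $\mathcal D$ and $(c_i)_{i\in I}$ are independent. Under it, $c_i\sim\nu$, and the data come from the reward with $\kappa=0$. Lemma A.2 gives $P_0(F)\le Je^{-n/8}$.

By (1), each comparison has $\chi^2$-divergence at most $\kappa^2/(2Cn)$ from its law under $P_0$. The true density of $(w,\mathcal D,(c_i)_{i\in I})$ therefore has second moment at most $e^{s^2T+n/32}$. By (2) and $J\le e^{5s^2}$,
$$P(F)\le e^{3s^2T-3n/64}.$$

Condition on $(w,\mathcal D,(c_i)_{i\in I})$ outside $F$. Each remaining entry then falls in $G_{t,I}$ independently, with probability at least $1/(4J)$. All of them miss it with probability at most $e^{-(m-T)/(4J)}\le e^{-10s^2T}$.

There are at most $(2eJ^2)^T\le e^{9s^2T}$ pairs. Since $s^2T=n/300$ and $n\ge4800$, an escape has probability at most
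$$e^{12s^2T-3n/64}+e^{-s^2T}<1/2.$$
The expected regret is at least $\kappa s/(32\sqrt n)\gtrsim d\sqrt{C/(NT)}$. ∎

### A.6 Proof for Theorem 3.6

**Part (a).** Let $r_0$ and $\nu$ witness $m=\mathsf b(\gamma,\eta)\ge20T$. Use Section 4 with coverage $1$, so that $\mu=\nu$. Draw $c$ from $\nu^m$ conditioned on the event in Definition 3.5, and let $r^*$ be a reward that witnesses this event for $c$.

Let $h$ be the maximum of $r_0$ on the support of $\nu$. Then $V_{r^*}(\nu)\ge h-\gamma/4-\eta$. Every policy $\frac12\delta_{c_j}+\frac12\beta$ with $\beta\le2\nu$ has value at most $h-\gamma/2+\eta/\sqrt2$. Such policies have regret at least $\gamma/8$, and $\nu$ is optimal in $\Pi_c$.

Let $P_0$ draw $c\sim\nu^m$ and, independently, data from $r_0$. By (1), the true density of $(c,\mathcal D)$ has second moment at most $e^{m/100+N\eta^2}$. By (2) and Lemma 4.2, an escape has probability at most $e^{(m/100+1-m/3)/2}<1/2$. This proves (a).

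**Part (b).** We first show that the probability threshold in Definition 3.5 can be amplified. For a family of subsets of a finite set, let $p_k(\nu)$ be the probability that $k$ independent draws from $\nu$ lie in a common member. Put $K_1=20000$.

**Lemma A.3.** Let $\Lambda\ge1$, and let $\ell\ge K_1$ and $k\ge K_1\ell\Lambda$ be integers. If $p_k(\nu)\ge e^{-k\Lambda}$, then some distribution $\nu'\le2e^{28\Lambda}\nu$ has $p_\ell(\nu')\ge e^{-\ell/100}$.

*Proof.* Let $(Z_1,\dots,Z_k)$ follow $\nu^k$ conditioned on lying in a common member. Put
$$a_j=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_j\mid Z_{<j})\,\|\,\nu\big).$$
The chain rule gives $\sum_ja_j\le k\Lambda$. Exchangeability and convexity show that $a_j$ is nondecreasing. So $0\le a_j\le2\Lambda$ for $j\le k/2$.

The first half of the indices contains at least $4000\Lambda$ disjoint blocks of length $2\ell$. One of them, say $\{j+1,\dots,j+2\ell\}$, has $a_{j+2\ell}-a_{j+1}\le1/2000$. Given $Z_{\le j}$, let $Q_1$ be the law of this block. Its coordinates have a common marginal $\nu_1$. By the chain rule,
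$$\mathbb E\,\mathrm{KL}(Q_1\|\nu_1^{2\ell})=\sum_{i=1}^{2\ell}(a_{j+i}-a_{j+1})\le\frac\ell{1000},\qquad\mathbb E\,\mathrm{KL}(\nu_1\|\nu)\le2\Lambda.$$
By Markov's inequality, we can fix $Z_{\le j}$ so that these divergences are at most $3\ell/1000$ and $6\Lambda$. Every tuple in the support of $Q_1$ lies in a common member. Hence $p_{2\ell}(\nu_1)\ge e^{-3\ell/1000}$.

We have $\mathbb E_{\nu_1}\log_+(\nu_1/\nu)\le6\Lambda+1\le7\Lambda$. So the set $E=\{\nu_1\le e^{28\Lambda}\nu\}$ has $\nu_1(E)\ge3/4$. Let $\nu'=\nu_1(\cdot\mid E)$.

By Hoeffding's inequality, at least $\ell$ of $2\ell$ draws from $\nu_1$ fall in $E$, except with probability $e^{-\ell/4}$. Given that they do, the first $\ell$ such draws are independent with law $\nu'$. Thus
$$p_\ell(\nu')\ge e^{-3\ell/1000}-e^{-\ell/4}\ge e^{-\ell/100}.\qquad∎$$

*Setup.* Set
$$J=\lceil8/\gamma\rceil,\quad\Lambda=\log(2e^2CJ/\gamma),\quad\ell=\max\{K_1,\mathsf b(\gamma,\eta)+1\},\quad k_0=\lceil K_1\ell\Lambda\rceil,\quad n=\lceil CJk_0/\gamma\rceil.$$
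Let $r_0$ be the maximum likelihood estimate. Put $\eta_0^2=600\log(M/\gamma)/N$ and $\mathcal V_0=\{r\in\mathcal R:\|r-r_0\|_\mu\le\eta_0\}$. By Proposition 2.1, $r^*\in\mathcal V_0$ with probability at least $1-2\gamma$. We work on this event. For a large enough universal $K$, the hypotheses give
$$e^{29\Lambda}\eta_0^2\le\eta^2,\qquad T\ge Jk_0/\gamma.$$

Partition the responses into $J$ slices, on each of which $r_0$ varies by at most $\gamma/4$. Call a slice light if its $\mu$-mass is below $\gamma/(CJ)$. Let $E_0$ be the union of the light slices, so that $\pi^*(E_0)\le\gamma$. For $r\in\mathcal V_0$, let $B_r=\{z\notin E_0:r(z)\le r_0(z)-\gamma\}$. Then
$$r^*\ge r_0-\gamma-2\cdot\mathbf 1_{E_0}-2\cdot\mathbf 1_{B_{r^*}}.\tag{7}$$
For $h\in\mathbb R^{\mathcal V_0}$, define the convex, nondecreasing potential
$$W_k(h)=\mathbb E_{Z_1,\dots,Z_k\sim\mu}\max_{r\in\mathcal V_0}\Big(h_r+\sum_{i\le k}\mathbf 1_{B_r}(Z_i)\Big).$$

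*The initial potential is small.* Let $\nu$ be $\mu$ conditioned on a slice that is not light. Any $\nu'\le2e^{28\Lambda}\nu$ is supported on that slice and satisfies $\nu'\le e^{29\Lambda}\mu$. So $\|r-r_0\|_{\nu'}\le\eta$ for all $r\in\mathcal V_0$.

Apply Lemma A.3 to the family $\{B_r\}$. Since $\ell>\mathsf b(\gamma,\eta)$, we must have $p_k(\nu)<e^{-k\Lambda}$ for all $k\ge k_0$. The probability that $k$ of $Z_1,\dots,Z_n$ lie in this slice and in a common $B_r$ is then at most $\binom nke^{-k\Lambda}\le e^{-k}$. The largest such count has expectation at most $k_0$. Summing over slices gives $W_n(0)\le Jk_0$.

*The learner.* Let $h^t_r=\sum_{s\le t}\pi_s(B_r)$ and $e(z)=(\mathbf 1_{B_r}(z))_{r\in\mathcal V_0}$. Submit
$$g_t=r_0-2\cdot\mathbf 1_{E_0}-2b_t,\qquad b_t(z)=W_{n-1}(h^{t-1}+e(z))-W_{n-1}(h^{t-1})\ge0,$$
and output the uniform mixture. By convexity, $V_{b_t}(\pi_t)\ge W_{n-1}(h^t)-W_{n-1}(h^{t-1})$. Therefore
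$$\sum_tV_{b_t}(\pi_t)\ge h^T_{r^*}-W_n(0).\tag{8}$$

Next, let $r'$ attain the maximum inside $W_n(h)$ for a given sample. Deleting $Z_i$ lowers that maximum by at most $\mathbf 1_{B_{r'}}(Z_i)$. Averaging over $i$ gives $W_n(h)-W_{n-1}(h)\le W_n(0)/n$. At $h=h^{t-1}$ the left side equals $V_{b_t}(\mu)$, so
$$V_{b_t}(\pi^*)\le CW_n(0)/n\le\gamma.\tag{9}$$

Use (7) and (8), then greediness, then (9):
$$\frac1T\sum_tV_{r^*}(\pi_t)\ge\frac1T\sum_tV_{g_t}(\pi_t)-\gamma-\frac{2W_n(0)}T\ge\frac1T\sum_tV_{g_t}(\pi^*)-3\gamma\ge V_{r_0}(\pi^*)-7\gamma.$$
Finally, $V_{r^*}(\pi^*)-V_{r_0}(\pi^*)\le\sqrt C\eta_0\le\gamma$. The failure event adds at most $4\gamma$, for a total of $12\gamma$. ∎

### A.7 Proof for Remark 3.7

Work on the event of Proposition 2.1 with $\iota=\log M$. KL divergences between policies are averaged over prompts. Let $\kappa=\sqrt{2D/T}$ and $G_t=\kappa\sum_{s<t}\bar r_s$. Submit $\tau G_t$, receive $\pi_t$, and choose $r_t\in\arg\min_{r\in\mathcal V}V_{\bar r}(\pi_t)$.

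Put $\Phi(G)=\max_{\pi\in\Pi}[V_G(\pi)-\mathrm{KL}(\pi\|\pi_{\rm ref})]$. First-order optimality over the convex class gives, for all $\pi\in\Pi$,
$$V_{G_t}(\pi)-\mathrm{KL}(\pi\|\pi_{\rm ref})\le\Phi(G_t)-\mathrm{KL}(\pi\|\pi_t).$$
The Gibbs variational formula and Hoeffding's lemma then give
$$\Phi(G_{t+1})\le\Phi(G_t)+\kappa V_{\bar r_t}(\pi_t)+\kappa^2/2.$$

Sum over $t$, and use $\Phi(0)\le0$ and $\Phi(G_{T+1})\ge\kappa\sum_tV_{\bar r_t}(\pi^*)-D$. We also have $V_{\bar r_t}(\pi_t)\le V_{\bar r^*}(\pi_t)$ and $V_{\bar r_t}(\pi^*)\ge V_{\bar r^*}(\pi^*)-25\sqrt\alpha$. The uniform mixture therefore has regret at most $25\sqrt\alpha+\sqrt{2D/T}$. The failure event adds at most $4\alpha$. ∎
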